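# A THRESHOLD FUNCTION FOR ON-LINE INFORMATION STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory with $k$ states reads $m$ independent fair bits once, in order. Its update rule may change with time and may use fresh random coins. Let $J_m(k)$ be the largest mutual information that the final state can retain about every one of the bits, so that $J_m(k)\le(\log k)/m$. We show that $(m/\log m)^{1/3}$ is a threshold function for the attainability of this bound. If $(m/\log m)^{1/3}\ll k\le 2^m$, then $J_m(k)\sim(\log k)/m$. If $2\le k\ll(m/\log m)^{1/3}$, only a vanishing fraction of the bound is attainable. If in addition $k\gg(\log m)^3$, we obtain the exact asymptotics $J_m(k)\sim(2/3)^{5/3}\,k\,((\log k)/m)^{4/3}$. The upper bound rests on a potential function for martingales with few values, and the matching algorithm on a multiscale random walk.

**Key words.** finite memory, on-line algorithm, threshold function, mutual information, harmonic update, martingales, read-once branching programs

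**AMS subject classifications.** 60C05, 60G42, 68W27, 94A17

## 1. Sharing a finite memory among its inputs.

How large must a memory be before it can divide its capacity evenly among everything it has seen? Let $u_1,\dots,u_m$ be independent and uniform on $\mathbb B=\{-1,1\}$. A *$k$-state memory* starts in a fixed state $W_0\in[k]=\{1,\dots,k\}$ and evolves by
$$W_t=f_t(W_{t-1},u_t)\qquad(1\le t\le m).$$
The maps $f_t:[k]\times\mathbb B\to[k]$ may be random, but they are independent of each other and of the inputs. Their laws may depend on $t$ and $m$. We study
$$J_m(k)\triangleq\sup_{f_1,\dots,f_m}\ \min_{1\le t\le m} I(W_m;u_t),\tag{1.1}$$
where $I$ is mutual information in nats.

For $k=2$, with covariance in place of information, this is a problem of Komlós. Venkatesh and Franklin [11] showed that the best covariance has order $1/m$. They also considered (1.1) and obtained $J_m(2)=\Omega(m^{-2})$. The harmonic update rule, analyzed by Fang and Venkatesh [5], overwrites the memory by $u_t$ with probability $1/t$ and retains about $1/(2m^2)$ nats on each input.

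Since the inputs are independent, $\sum_tI(W_m;u_t)\le I(W_m;u_1,\dots,u_m)\le\log k$. The *efficiency*
$$e_m(k)\triangleq mJ_m(k)/\log k$$
is therefore at most one. An off-line encoder, which sees all the inputs before choosing one of $k$ messages, attains efficiency $1-o(1)$ whenever $1\ll k\le2^m$ (see part D of section 3). Harmonic update has efficiency of order $1/m$.

Two simple ways of doing better on-line suggest different thresholds. Storing a random sample together with its position takes at least $m$ states. Tracking the sum of the inputs takes about $\sqrt m$ states. The true threshold is smaller than either, and it is reached by storing only the position of a rare event.

A *detector* is a memory that reads a block of inputs and then either *fires* or does not. It has *bias* at least $a$ if $\mathbb E(u_t\mid\text{fire})\ge a$ for every $t$ in the block.

**Pointer update.** The epochs are cut into consecutive blocks $1,\dots,B$, each with its own detector.

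P1. [Initialize.] Declare the memory idle and set $b\leftarrow1$.

P2. [Test.] If the memory is idle, run detector $b$ on block $b$. If it holds a pointer, leave it unchanged.

P3. [Record.] If the detector was run and fired, store the pointer $b$. If it was run and did not fire, return to the idle state.

P4. [Iterate.] Set $b\leftarrow b+1$. If $b\le B$, go to P2.

Pointers and detectors compete for the same $k$ states. More pointers allow shorter blocks, but leave fewer states for testing them. With suitable blocks and detectors, the algorithm is asymptotically optimal on both sides of the threshold, in the ranges below. (For $k>m$ we also store some inputs verbatim.)

**Main Theorem.** *Let $k=k_m$ vary with $m$, and let $m\to\infty$.*

(a) *If $(\log m)^3\ll k\ll(m/\log m)^{1/3}$, then*
$$J_m(k)\sim\Bigl(\frac23\Bigr)^{5/3}k\,\Bigl(\frac{\log k}{m}\Bigr)^{4/3}.$$

(b) *If $(m/\log m)^{1/3}\ll k\le2^m$, then $J_m(k)\sim(\log k)/m$.*

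(c) *For all $m\ge1$ and $k\ge2$, every $k$-state memory satisfies*
$$\sum_{t=1}^m I(W_m;u_t)^{3/4}\le32\,k^{3/4}\log k.$$

Part (c) gives $e_m(k)=O\bigl((k^3\log k/m)^{1/3}\bigr)$. Together with (b), this yields the threshold.

**Corollary.** *Suppose $2\le k\le2^m$. Then $e_m(k)\to0$ if $k\ll(m/\log m)^{1/3}$, and $e_m(k)\to1$ if $k\gg(m/\log m)^{1/3}$.*

The theorem does not give the limiting efficiency when $k$ has the same order as $(m/\log m)^{1/3}$. Nor does it determine $J_m(k)$ for $k=O((\log m)^3)$.

*Remark.* The closest earlier work on growing memories concerns the coin problem. Braverman, Garg, and Woodruff [2] proved that computing the majority of $m$ fair bits with high probability takes polynomially many states. Braverman, Garg, and Zamir [3] showed that a bias $m^{-c}$ can be detected with $O(\log m)$ states if $c<1/3$, and needs polynomially many if $c>1/3$. Thus a cube root, and recursion as a means of saving states, already appear in [3]. For fixed $k$, Steinke, Vadhan, and Wan [9] bound the sum of the covariances between an output bit and the inputs by a power of $\log m$. These results concern one output bit. In (1.1), different states can describe different inputs, and the main task is to account for the states that this uses up.

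We borrow several other ideas. Paterson, Peres, Thorup, Winkler, and Zwick [8] obtained a cube-root law for moving mass on a line by comparing second moment with spread. Our potential function is a locally weighted version of that comparison. The representation of measures by convex functions is as in Chacon and Walsh [4]. Pointer update has the structure of the tribes function [1], and conveying correlation by the index of an exceptional sample is a device used by Hadar and Shayevitz [6].

Section 2 collects three lemmas about measures on the line. Section 3 proves the Main Theorem and ends with a consequence for the linear inequalities studied in [5].

## 2. Preliminaries.

**Notation.** Logarithms are natural unless a base is shown. We write $x\ll y$ for $x=o(y)$, and $x_+=\max(x,0)$. Auxiliary parameters $\epsilon,\gamma,r$ are held fixed while the main parameters tend to their limits.

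For an event $E$ of positive probability, put $a_t(E)=\mathbb E(u_t\mid E)$. With $A_t=\mathbb E(u_t\mid W_m)$, we have
$$I(W_m;u_t)=\mathbb E\,\varphi(A_t),\qquad\varphi(a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}.$$
Here $\varphi(1)=\log2$ and $a^2/2\le\varphi(a)\le\min(a^2,\ a^2/2+a^4)$ for $|a|\le1$.

All measures on the line are nonnegative and finitely supported. For $\mu$ on $[0,1]$, write
$$q_\mu(x)=\mu(x,1],\qquad v_\mu(x)=\int(y-x)_+\,d\mu(y).$$
The function $v_\mu$ is convex, has derivative $-q_\mu$, and determines $\mu$ away from the origin. The first moment of $\mu$ is $v_\mu(0)$, and the second is $2\int_0^1v_\mu$.

We use the following operations on measures.

- A *free move* applies a Markov kernel that preserves the mean of every starting point.
- *Rounding* to $D\mathbb Z$ is the free move sending each point to its neighbors in that grid. It adds at most $D^2/4$ per unit mass to the second moment.
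- A *split* $(\pi,g,\delta)$ removes mass $\pi$ from $g$ and puts half of it at each of $g\pm\delta$.
- A *read* of mass $M$ and step $\delta$ selects a submeasure of mass $M$ and replaces it by the average of its translates by $\pm\delta$.

A *schedule* is a finite sequence of reads and free moves.

**Technical lemmas.** The first is the finite, one-dimensional case of a classical theorem; see Strassen [10].

**Lemma 2.1 (convex order).** *Let $\mu,\mu'$ on $[0,1]$ have equal masses and equal first moments. A free move carries $\mu$ to $\mu'$ if and only if $v_\mu\le v_{\mu'}$.*

For a probability measure $\mu$ on $[0,1]$, define
$$\Psi(\mu)\triangleq\int_0^1\sqrt{v_\mu}\;q_\mu\log(1/q_\mu)\,dx.$$
This vanishes for a point mass. For the law on $\{0,1\}$ with mean $p$, it equals $\frac23p^{3/2}\log(1/p)$.

**Lemma 2.2 (potential).** *For probability measures on $[0,1]$, the following hold.*

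(a) *A free move does not decrease $\Psi$ and does not increase $\int q^2$.*

(b) *A split $(\pi,g,\delta)$ increases $\Psi$ by at least $(\pi\delta)^{3/2}/23$, and decreases $\int q^2$ by at least $\pi^2\delta/2$.*

(c) *Let $0<\gamma\le1/4$. If the split is applied to $\mu$ and $\pi\le(\gamma^3/64)\,\mu[g,1]$, then $\Psi$ increases by at least $\frac12(1-\gamma)(\pi\delta)^{3/2}$.*

*Proof.* Let the move carry $\mu$ to $\mu'$, and put $T=v_{\mu'}-v_\mu\ge0$. For $0<\lambda<1$, let $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$, with functions $v=v_\mu+\lambda T$ and $q=q_\mu-\lambda T'$. Both are positive to the left of the largest atom of $\mu_\lambda$. The function $T$ vanishes at $0$ and from that atom onward.

Differentiate in $\lambda$, substitute $T'\sqrt v=(T\sqrt v)'+Tq/(2\sqrt v)$, and integrate by parts. This gives
$$\frac{d}{d\lambda}\Psi(\mu_\lambda)=X+Y,\qquad X=\int\frac{Tq}{2\sqrt v}\,dx,\quad Y=\int T\sqrt v\;d(-\log q),$$
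with integrals over $\{T>0\}$. Both terms are nonnegative because $q$ is nonincreasing. Similarly, $\frac d{d\lambda}\int q^2=-2\int T\,d\mu_\lambda$. This proves (a).

For a split with $\pi\delta>0$, we have $T(x)=\frac\pi2(\delta-|x-g|)_+$ and $\mu_\lambda\{g\}\ge(1-\lambda)\pi$. The claim about $\int q^2$ follows. Put $Q=\mu[g,1]\ge\pi$ and $V=v_\mu(g)$. The jump of $-\log q$ at $g$ is at least $(1-\lambda)\pi/Q$, so
$$\int_0^1Y\,d\lambda\ge\frac{\pi^2\delta\sqrt V}{4Q}.\tag{2.1}$$
Let $X^-$ and $X^+$ be the parts of $X$ to the left and right of $g$. Since $v(g-y)\ge v(g)+(Q-\pi/2)y$ and $v(g)\le V+\pi\delta/2$,
$$X^-=\frac\pi2\int_0^\delta\Bigl(\sqrt{v(g-y)}-\sqrt{v(g)}\Bigr)dy\ge\frac{\pi\delta^2(Q-\pi/2)}{8\sqrt{V+Q\delta}}.\tag{2.2}$$
If $V\le Q\delta$, this is at least $(\pi\delta)^{3/2}/23$. Otherwise it is at least $\pi\delta^2Q/(23\sqrt V)$. Adding (2.1) and applying the arithmetic–geometric mean inequality then gives at least $(\pi\delta)^{3/2}/5$. This proves (b).

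For (c), suppose first that $Q\delta\ge\gamma V$. Then (2.2) is at least $\pi\delta\sqrt{\gamma Q\delta}/23\ge(\pi\delta)^{3/2}$. We may therefore assume $Q\delta<\gamma V$, so that $(1-\gamma)V\le v\le(1+\gamma)V$ on $[g,g+\delta]$. Put $z=g+(1-\gamma)\delta$.

*Case 1: $q_\mu(z)<(1-\gamma)Q$.* The measure $d(-\log q)$ gives $[g,z]$ mass at least $(\gamma Q-\pi)/Q\ge\gamma/2$. On that interval $T\ge\gamma\pi\delta/2$. Hence $Y\ge\gamma^2\pi\delta\sqrt V/8\ge(\pi\delta)^{3/2}$.

*Case 2: $q_\mu(z)\ge(1-\gamma)Q$.* Now $q\ge(1-\gamma)Q$ on $(g,z)$, and $\int_g^zT=(1-\gamma^2)\pi\delta^2/4$. Hence $X^+\ge(1-\gamma)^2\pi\delta^2Q/(8\sqrt V)$. By (2.2), the same bound holds for $X^-$. The increase of $\Psi$ is thus at least
$$(1-\gamma)^2\frac{\pi\delta^2Q}{4\sqrt V}+\frac{\pi^2\delta\sqrt V}{4Q}\ \ge\ \frac{1-\gamma}2(\pi\delta)^{3/2}.\qquad\square$$

A simple random walk with step $\delta$ occupies sites $2\delta$ apart. Where mass has density $\rho$, a set of $w$ such sites therefore carries mass $2\rho w\delta$. The next lemma shows that reads of this mass can be sustained over a long interval, using only $o(w)$ further sites for the waiting mass.

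**Lemma 2.3 (diffusion with few atoms).** *Fix $\rho,L^*>0$. Suppose $w\to\infty$, $w\delta\to0$, and $\log(1/\delta)\ll w^{1/3}$. There are numbers $L\in(L^*/2,L^*]$, $D\gg1/w$, $M\sim2\rho w\delta$, and an integer $n\ge1$ with the following property. Every measure $\nu$ of mass $\rho L$ on a closed interval $H$ of length $L$ admits a schedule such that*

(i) *there are $n$ reads, each of mass $M$ and step $\delta$;*

(ii) *the second moment increases by $(1+o(1))\,nM\delta^2$;*

(iii) *all mass stays within distance $L$ of $H$ and ends on $D\mathbb Z$;*

(iv) *before each read there are at most $|\operatorname{supp}\nu|+w+o(w)$ atoms.*

*The error terms are uniform in $\nu$.*

*Proof.* Put $\eta=w^{-1/3}$. Define $L_j$ and $M_j$, for $0\le j\le d$, by
$$L_d=2w\delta,\quad L_{j+1}=\tfrac12(1+2\eta)L_j,\qquad M_0=\rho L_0,\quad M_{j+1}=\tfrac12(1-\eta)M_j,$$
where $d$ is the largest integer for which $L_0\le L^*$. Then $d\to\infty$ and $\eta d\to0$. Hence $L_j\sim2^{d-j}\cdot2w\delta$ and $M_j\sim\rho L_j$, uniformly in $j$. Set
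$$N=\lceil dw^{2/3}\rceil=o(w),\qquad D_j=2^{d-j}\delta\sqrt{\eta N},$$
and take $L=L_0$, $D=D_0$, $M=M_d$, $n=8^dN$.

A *call of level $j$* accepts a measure of mass $M_j$ on a closed interval $H$ of length $L_j$, and acts as follows.

- If $j=d$, round to $2\delta\mathbb Z$, perform $N$ reads on the whole measure, and round to $D_d\mathbb Z$.
- If $j<d$, extend $H$ by $\eta L_j$ at each end to get $H^+$. Eight times in succession, choose a closed half of $H^+$ carrying mass at least $M_{j+1}$, and apply a call of level $j+1$ to a submeasure of that mass in that half. Then round the whole measure to $D_j\mathbb Z$.

The schedule is a call of level $0$. We check by downward induction that the calls can be carried out.

The reads in a call of level $j$ add $U_j=8^{d-j}NM\delta^2$ to the second moment. Roundings to $2\delta\mathbb Z$ add at most $U_j/N$. For each $i\ge j$, roundings to $D_i\mathbb Z$ add at most $8^{i-j}M_iD_i^2/4\le\eta U_j$. The total is $(1+o(1))U_j$, and this also bounds the increase in a partly executed call.

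The operations form a martingale, so this increase equals the integrated squared displacement. Moreover,
$$U_j/(M_jL_j^2)\sim N/(4w^2)=o(\eta^3).$$
By Chebyshev's inequality, at each moment at most $\eta M_j$ of the mass lies outside $H^+$. One half of $H^+$ therefore carries the required mass $M_{j+1}$. This proves feasibility, (i), and (ii).

A call of level $d$ stays within $(N+2)\delta+D_d\le L_d$ of its interval. Inductively, a call of level $j$ stays within $\eta L_j+L_{j+1}+D_j\le L_j$ of its interval. This proves (iii).

Finally, the mass being read occupies at most $w+N+3$ sites. Any other mass is either on $\operatorname{supp}\nu$ or was left by a completed subcall of a call that is still running. For the running call of level $j$, such mass lies on $D_{j+1}\mathbb Z$ within an interval of length $3L_j$. Summing over $j$ gives $O(dw/\sqrt{\eta N})=O(w\sqrt{\eta d})=o(w)$ sites, which proves (iv). $\square$

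## 3. Proof of Main Theorem.

We first bound the biases that one state can impose on earlier inputs. Only states of small probability turn out to be useful for building up these biases, while only states of appreciable probability are useful for retaining them. Balancing the two kinds gives the upper bound in (a). We then construct detectors that meet this bound. Above the threshold, a simple counter serves as the detector.

### A. The biases of one event.

Let $E$ be determined by $W_\tau$, with $p=\mathbb P(E)>0$. Because the update maps are independent, $G_t=\mathbb P(E\mid W_t)$, $0\le t\le\tau$, is a martingale with respect to the whole past. Let $\mu_t$ be the law of $G_t$.

A *node* at epoch $t\le\tau$ is a state $s$ with $\pi=\mathbb P\{W_{t-1}=s\}>0$. Associate with it
$$g=\mathbb P(E\mid W_{t-1}=s),\qquad\delta=\bigl|\mathbb E(G_tu_t\mid W_{t-1}=s)\bigr|\le g.$$
Applying the splits $(\pi,g,\delta)$ of epoch $t$ one after another turns $\mu_{t-1}$ into the law of $\mathbb E(G_t\mid W_{t-1},u_t)$. A free move then gives $\mu_t$. By Lemma 2.2(a), the increments of $\Psi$ at the splits satisfy
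$$\sum_{\text{nodes}}\Delta\Psi\le\tfrac23p^{3/2}\log(1/p).\tag{3.1}$$
Also,
$$|a_t(E)|=p^{-1}|\mathbb E(G_tu_t)|\le p^{-1}\sum_{\text{nodes at }t}\pi\delta.\tag{3.2}$$
If a set of $j$ nodes contributes $c$ to the right side of (3.2), then Hölder's inequality gives
$$c^{3/2}\le\sqrt j\;p^{-3/2}\sum(\pi\delta)^{3/2},\tag{3.3}$$
the sum being over that set. Combining (3.1)–(3.3) with Lemma 2.2(b) proves the following.

**Assertion 1.** *For every such event, $\sum_{t\le\tau}|a_t(E)|^{3/2}\le16\sqrt k\,\log(1/p)$.*

This is a finite-memory counterpart of Chang's inequality $\sum_ta_t(E)^2\le2\log(1/p)$, which holds for arbitrary events [7].

Part (c) follows quickly. Write $p_s=\mathbb P\{W_m=s\}$. Using $\varphi(a)\le a^2$ and the subadditivity of $x^{3/4}$,
$$\sum_tI(W_m;u_t)^{3/4}\le\sum_sp_s^{3/4}\sum_t|a_t(W_m=s)|^{3/2}\le16\sqrt k\sum_sp_s^{3/4}\log(1/p_s).$$
Write $\log(1/p_s)=\log k+\log(1/(kp_s))$. Since $\sum_sp_s^{3/4}\le k^{1/4}$ and $y^{3/4}\log(1/y)\le\frac12$, the last sum is at most $k^{1/4}(\log k+\frac12)\le2k^{1/4}\log k$. This proves (c).

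For the sharp bound, fix $0<\epsilon<1$. Call a state $s$ *heavy* at time $t$ if $\mathbb P\{W_t=s\}\ge\epsilon/k$, and *light* otherwise. Let $h_t\ge1$ be the number of heavy states, and put
$$b_t=k-h_{t-1}+\epsilon k,\qquad\Lambda=\tfrac43(1+\epsilon)\log k.$$

**Assertion 2.** *Suppose $k\gg\log m$. For all large $m$, every memory, every $\tau\le m$, and every state $s$ heavy at time $\tau$,*
$$\sum_{t\le\tau}\frac{|a_t(W_\tau=s)|^{3/2}}{\sqrt{b_t}}\le\Lambda.$$

*Proof.* Take $E=\{W_\tau=s\}$, so that $p\ge\epsilon/k$. For a sequence $c=(c_t)$, write $F(c)=\sum_t|c_t|^{3/2}/\sqrt{b_t}$. Then $F^{2/3}$ is a norm. Fix a small $\gamma$ and put $\theta=\gamma^3/128$. Assign each node to the first of the following classes that applies. In each case we bound $F$ of that class's contribution to (3.2).

*Class 1: $g\le p/\epsilon^2$.* These splits take place in $[0,2p/\epsilon^2]$. Each adds $\pi\delta^2/2$ to the integral of $v$ over this interval. Since $v$ never decreases and never exceeds $p$, we get $\sum\pi\delta^2\le4p^2/\epsilon^2$. Since $\int q^2$ starts at $p$, Lemma 2.2 gives $\sum\pi^2\delta\le2p$. By the Cauchy–Schwarz inequality, $\sum(\pi\delta)^{3/2}\le\sqrt8\,p^{3/2}/\epsilon$. As $b_t\ge\epsilon k$, (3.3) gives $F\le\sqrt8\,\epsilon^{-3/2}$.

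*Class 2: $\pi<1/(k^2m)$.* These nodes contribute at most $1/(\epsilon m)$ at each epoch, so $F=o(1)$.

*Class 3: $\pi>\theta\,\mu_{t-1}[g,1]$.* List the nodes of an epoch in decreasing order of $g$, and add up their probabilities. After the first node of this class, the running total is at least $1/(k^2m)$. Each later node of the class multiplies it by at least $1+\theta$. So there are $O(\log(km))=o(k)$ such nodes per epoch. By (3.1), (3.3), and Lemma 2.2(b), $F=o(\log k)$.

*Class 4: all other nodes.* A heavy node in this class has $\pi g>p/(\epsilon k)$. Since $\sum\pi g=p$ at each epoch, there are at most $\epsilon k$ of these. The class therefore has at most $b_t$ nodes at epoch $t$. When one of them is split, the current mass of $[g,1]$ is at least $\frac12\mu_{t-1}[g,1]$, because each earlier split of that epoch sent half its mass upward. Thus Lemma 2.2(c) applies, and (3.1) and (3.3) give
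$$F\le\frac4{3(1-\gamma)}\log(k/\epsilon).$$

Choose $\gamma$ with $(1-\gamma)^{-1}<1+\epsilon$, and apply the triangle inequality for $F^{2/3}$. $\square$

### B. Competition for states.

**Assertion 3.** *If $\log m\ll k\le m^{1/3}$, then*
$$mJ_m(k)^{3/4}\le(1+o(1))\,(2/3)^{5/4}\,k^{3/4}\log k.$$

*Proof.* Fix a large integer $r$, and define heavy states with $\epsilon=r^{-4}$. Cut the epochs into consecutive segments $T_1,\dots,T_r$ whose lengths differ by at most one. Choose $\tau_j\in\{t-1:t\in T_j\}$ to minimize $h_{\tau_j}$, and put $\tau_{r+1}=m$. For $t\in T_j$,
$$b_t\le\beta_j\triangleq(1+\epsilon)k-h_{\tau_j}.$$
For $t\in T_i$, define
$$\alpha_t=\min_{i<j\le r+1}\ \max_{s\text{ heavy at }\tau_j}|a_t(W_{\tau_j}=s)|,\qquad\text{and put}\qquad x_i=\frac1{\Lambda\sqrt{\beta_i}}\sum_{t\in T_i}\alpha_t^{3/2}.$$
One may think of $x_i$ as the number of states committed to segment $i$. Summing Assertion 2 over the heavy states at $\tau_j$ gives
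$$x_1+\dots+x_{j-1}\le h_{\tau_j}\qquad(1\le j\le r+1).\tag{3.4}$$
In particular $\sum_ix_i\le k$, and hence $\sum_t\alpha_t^{3/2}\le\Lambda k\sqrt{2k}=o(m)$.

Call a segment *good* if $x_i\le k/\sqrt r$. Call an epoch good if it lies in a good segment and $\alpha_t\le1/r$. The preceding bounds show that at least $(1-r^{-1/2}-o(1))m$ epochs are good.

If $T_j$ is good and $x_1+\dots+x_{j-1}\le x\le x_1+\dots+x_j$, then (3.4) gives $\beta_j\le(1+2r^{-1/2})k-x$. Integrating the square of this bound,
$$\sum_{j\text{ good}}\beta_j^2x_j\le\tfrac13(1+2r^{-1/2})^3k^3.\tag{3.5}$$

We next control the light states. For $t\in T_i$, put
$$\zeta_t=\sum_{j>i}\ \sum_{s\text{ light at }\tau_j}\mathbb P\{W_{\tau_j}=s\}\,a_t(W_{\tau_j}=s)^2,$$
omitting states of probability zero. Assertion 1, and the monotonicity of $y^{3/4}\log(1/y)$ near zero, give
$$\sum_t\zeta_t^{3/4}\le rk\,(\epsilon/k)^{3/4}\cdot16\sqrt k\log(k/\epsilon)=16r^{-2}k^{3/4}\log(k/\epsilon).\tag{3.6}$$

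Let $t$ be good, and let $j$ attain the minimum defining $\alpha_t$. By the Markov property, $A_t=\mathbb E(\mathbb E(u_t\mid W_{\tau_j})\mid W_m)$. Separating heavy from light states at $\tau_j$, we can write
$$A_t=A'+A'',\qquad|A'|\le\alpha_t,\qquad\mathbb E(A'')^2\le\zeta_t.$$
On the event $|A_t|>(1+1/r)\alpha_t$, we have $|A_t|\le2r|A''|$. That event therefore contributes at most $4r^2\zeta_t$ to $\mathbb E\,\varphi(A_t)$. Light final states contribute at most $\zeta_t$. Elsewhere $|A_t|\le2/r$, and we use $\varphi(a)\le a^2/2+a^4$. With $K_t=\mathbb E(|A_t|^{3/2};\,W_m\text{ heavy})$, it follows that
$$I(W_m;u_t)\le\tfrac12\bigl(1+O(1/r)\bigr)\,\alpha_t^{1/2}K_t+5r^2\zeta_t.\tag{3.7}$$

Averaging Assertion 2 over the heavy final states gives $\sum_i\sum_{t\in T_i}K_t/\sqrt{\beta_i}\le\Lambda$. By Hölder's inequality and (3.5),
$$\sum_{t\text{ good}}\bigl(\alpha_t^{1/2}K_t\bigr)^{3/4}\le\Lambda^{3/4}\Bigl(\Lambda\sum_{i\text{ good}}\beta_i^2x_i\Bigr)^{1/4}\le\bigl(1+O(r^{-1/2})\bigr)\,3^{-1/4}k^{3/4}\Lambda.$$
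Raise (3.7) to the power $3/4$, sum over good epochs, and use (3.6). For large $m$ this gives
$$m\min_tI(W_m;u_t)^{3/4}\le\Bigl(2^{-3/4}\cdot\tfrac43\cdot3^{-1/4}+O(r^{-1/2})\Bigr)k^{3/4}\log k,$$
with an absolute implied constant. The leading constant equals $(2/3)^{5/4}$, and $r$ is arbitrary. $\square$

### C. Detectors below the threshold.

Our detectors are martingales $G_0=p,G_1,\dots,G_\ell$ in $[0,1]$, where $G_t$ is a function of $G_{t-1}$, $u_t$, and fresh coins. The state is the value of $G_t$, and the detector fires with probability $G_\ell$. Thus
$$\mathbb P(\text{fire})=p,\qquad a_t(\text{fire})=\mathbb E(G_tu_t)/p.\tag{3.8}$$
An independent coin can lower the firing probability without changing the bias.

A schedule on $[0,1]$ starting from a unit mass at $p$ defines such a detector. Suppose its $t$th read selects $\nu$ from the current law $\mu$. A particle at $x$ then moves to $x+\delta u_t$ with probability $\nu\{x\}/\mu\{x\}$. Free moves use auxiliary coins and are absorbed into the updates. A read of mass $M$ and step $\delta$ gives $\mathbb E(G_tu_t)=M\delta$. The number of states is the largest number of atoms present before a read.

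If a scheme is designed for more inputs than are available, we replace the missing ones by auxiliary coins in the last update. This does not affect the joint law of the final state and the genuine inputs.

**Assertion 4.** *Suppose $\ell\to\infty$, $0<p\le1/8$, $w\gg(\log\ell)^3$, and $\ell\gg w^2\log(1/p)$. There is a $w$-state detector on $\ell$ inputs with firing probability $p$ and bias at least*
$$(1-o(1))\Bigl(\frac{4\sqrt w}{3\ell}\log\frac1{4p}\Bigr)^{2/3}.$$

*Proof.* The idea is to keep the nonzero values of the martingale nearly uniform on an expanding interval. Fix a small $\epsilon$ with $1/\epsilon$ an integer, and put
$$w'=\lfloor(1-\epsilon)w\rfloor,\qquad h=\frac{\epsilon^2}{16},\qquad\delta^3=\frac{1-\sqrt\epsilon}{6w'\ell}\log\frac1{4p}.$$
The hypotheses allow us to use Lemma 2.3 with $w'$, $\delta$, $\rho=2/(1+\epsilon)$, and $L^*=\epsilon h$.

Let $v^*(x)=(1-x)_+^2$, and let $\bar v$ be its linear interpolant on $\epsilon\mathbb Z$. Then $v^*\le\bar v\le v^*+\epsilon^2/4$. We first construct one *stage*, a schedule that changes the function $v=v_\mu$ from $\bar v((1+\epsilon)x)$ to $\bar v(x)$. For now the total mass need not be one.

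Throughout the stage, $v\le\bar v$, $v(0)=1$, and the mass away from the origin is at most $4$. So the gap $v^*-v$ is $4$-Lipschitz and vanishes at $0$ and $1$. Suppose its maximum exceeds $\epsilon^2$ and is attained at $x_0$. Then $[x_0-2h,x_0+2h]\subset(0,1)$, and the gap is at least $\epsilon^2/2$ on this interval. Taking a second difference at the maximum,
$$\int_0^h\mu[x_0-y,x_0+y]\,dy=v(x_0-h)-2v(x_0)+v(x_0+h)\ge2h^2.$$
Some interval of length $L$ meeting $[x_0-h,x_0+h]$ must therefore carry mass at least $\rho L$. Otherwise the integral would be less than $\rho(h^2+Lh)\le2h^2$.

Apply Lemma 2.3 to a submeasure of mass $\rho L$ in that interval. This changes $v$ only within $2h$ of $x_0$, and by at most $3L\cdot\rho L\le\epsilon^2/2$. Hence $v\le\bar v$ persists. Each application adds at least $nM\delta^2$ to the bounded second moment, so after finitely many of them the gap is at most $\epsilon^2$ everywhere. By Lemma 2.1, a free move then reaches $\bar v$, with surplus mass sent to the origin.

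Before this last move, the second moment has grown by at least
$$2\Bigl(\frac13-\epsilon^2-\frac{1/3+\epsilon^2/4}{1+\epsilon}\Bigr)=\frac{2\epsilon}3\bigl(1-O(\epsilon)\bigr).$$
Since $M\sim4w'\delta/(1+\epsilon)$, Lemma 2.3(ii) shows that the stage contains at least $(1-O(\epsilon))\,\epsilon/(6w'\delta^3)$ reads. Between applications of the lemma, the mass lies on the initial atoms and on $D\mathbb Z\cap[0,1]$, which is $o(w)$ points in all. So there are at most $w'+o(w)\le w$ atoms before every read.

Now multiply positions by $R$ and masses by $p/R$. This replaces $v(x)$ by $p\,v(x/R)$, and the product of mass and step in each read becomes $pM\delta$. Concatenate the rescaled stages with
$$R=(1+\epsilon)^{i-S}\quad(1\le i\le S),\qquad S=\Bigl\lceil\frac1\epsilon\log\frac1{4p}\Bigr\rceil.$$
The initial measure has first moment $p$, and its mass away from the origin is at most $2p(1+\epsilon)^S\le1$. Complete it to a probability measure with mass at the origin. It is then reached from the unit mass at $p$ by a free move.

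For small $\epsilon$, the choice of $\delta$ gives at least $\ell$ reads in total. By (3.8), every input has bias
$$M\delta\ge(1-O(\epsilon))\,4w'\delta^2\ge\bigl(1-O(\sqrt\epsilon)\bigr)\Bigl(\frac{4\sqrt w}{3\ell}\log\frac1{4p}\Bigr)^{2/3}.$$
Since $\epsilon$ is arbitrary, the assertion follows. $\square$

We can now finish (a). Pointer update ends with pointer $b$ with probability $P_b$ if detector $b$ has firing probability
$$p_b=P_b/(1-P_1-\dots-P_{b-1}).$$
Whether the memory is idle at the start of block $b$ is independent of that block. So if the detector has bias at least $a_b$, then
$$I(W_m;u_t)\ge P_b\,\varphi(a_b)\ge\tfrac12P_ba_b^2\qquad(t\text{ in block }b).\tag{3.9}$$

Fix a small $\epsilon$ and take
$$B=\lfloor(1-\epsilon)k\rfloor,\qquad w_b=k-b,\qquad P_b=\frac{3w_b^2}{k^3},\qquad\ell_b=\lceil(1+\epsilon)mP_b\rceil.$$
Block $b$ has length $\ell_b$ and its detector has $w_b$ states. These fit alongside the $b-1$ earlier pointers. Since $\sum_bP_b\to1-\epsilon^3$, the blocks cover all $m$ epochs.

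Uniformly in $b$, we have $p_b=\Theta(1/k)$, $w_b=\Theta(k)$, and $\ell_b=\Theta(m/k)$. The hypotheses of (a) therefore imply those of Assertion 4. By (3.9), every input satisfies
$$I(W_m;u_t)\ge(1-O(\epsilon))\frac{P_b}2\Bigl(\frac{4\sqrt{w_b}\log k}{3mP_b}\Bigr)^{4/3}=(1-O(\epsilon))\Bigl(\frac23\Bigr)^{5/3}k\Bigl(\frac{\log k}m\Bigr)^{4/3}.$$
Together with Assertion 3, this proves (a).

### D. Detectors above the threshold.

**Assertion 5.** *Fix a small $\epsilon>0$, and suppose $B\to\infty$ and $\ell\gg\log B$. Put*
$$a=\sqrt{2(1-2\epsilon)(\log B)/\ell},\qquad w=\lceil1/(\epsilon^2a)\rceil.$$
*For large $B$, there is a detector on $\ell$ inputs with $w+2$ states, firing probability at least $B^{-(1-\epsilon)}$, and bias at least $(1-16\epsilon)a$.*

*Proof.* Put $z=1/(1-a)$, $\sigma=(1+\epsilon)a/2$, $c_t=\lfloor\sigma t\rfloor$, and $p=z^{-(c_\ell+w)}$. The value of $G_t$ is either $0$, which is absorbing, or $pz^{i}$ for a level $i$ with $c_t\le i\le c_t+w$. Start at level $0$.

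At epoch $t$, a particle at the top level $c_{t-1}+w$ is *held* in place. Any other nonzero particle moves down one level if $u_t=-1$. If $u_t=1$, it moves up one level with probability $1-a$, and otherwise stays. Afterwards, a particle at a level $i<c_t$ is promoted to $c_t$ with probability $z^{i-c_t}$, and is sent to $0$ otherwise.

Unless the particle is held, $\mathbb E(G_t\mid G_{t-1},u_t)=(1+au_t)G_{t-1}$. So $G$ is a martingale in $[0,1]$. Since $a\to0$,
$$\log(1/p)\le(1+o(1))\bigl((1+\epsilon)a^2\ell/2+\epsilon^{-2}\bigr)\le(1-\epsilon)\log B.$$

Let $\mathbb Q$ be the law conditioned on firing. It has density $G_t/p$ on the past up to epoch $t$. By (3.8),
$$a_t(\text{fire})=a\,\mathbb Q\{\text{not held at epoch }t\}.$$
Under $\mathbb Q$ the particle is never sent to $0$. When it is not held, it moves up with probability $1/2$ and down with probability $(1-a)/2$.

Let $i_t$ be its level and $y_t=(i_t-\sigma t)_+\le w$. Before promotion, the increment of $i_t-\sigma t$ has conditional mean at most $-\epsilon a/2$ and absolute value at most $2$. Promotion does not change $y_t$. Since $(y+\Delta)_+^2\le y_+^2+2y_+\Delta+\Delta^2$,
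$$\mathbb E_{\mathbb Q}\,y_t^2\le\mathbb E_{\mathbb Q}\bigl(y_{t-1}^2-\epsilon a\,y_{t-1}\bigr)+4\le(1-\epsilon a/w)\,\mathbb E_{\mathbb Q}\,y_{t-1}^2+4.$$
Hence $\mathbb E_{\mathbb Q}\,y_t^2\le4w/(\epsilon a)$ for every $t$. Being held forces $y_{t-1}\ge w/2$, which has probability at most $16/(\epsilon aw)\le16\epsilon$. $\square$

The upper bound in (b) is the entropy bound of section 1. For the lower bound we may pass to subsequences, so three cases suffice.

*Case 1: $k\le m$.* Take $B=\lfloor\min(k/2,\ m/(\log m)^2)\rfloor$ blocks of length $\ell=\lceil m/B\rceil$. Then $\log B\sim\log k$ and $B\ell\sim m$. Take $P_b=(1-\epsilon)/B$. The required firing probabilities are at most $1/(\epsilon B)$, so Assertion 5 supplies the detectors.

Since $B\gg(m/\log m)^{1/3}$, we have $a^2B^2=\Theta(B^3\log B/m)\to\infty$. Thus $w=o(k)$, and the pointers and detector fit in $k$ states. By (3.9),
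$$I(W_m;u_t)\ge(1-O(\epsilon))\frac{\log B}{B\ell}\ge(1-O(\epsilon))\frac{\log k}m.$$
Apart from ensuring $k\to\infty$, the threshold hypothesis served only to make room for the detector. An off-line encoder needs no such room. Together with the next two cases, this justifies the off-line claim in section 1.

*Case 2: $k>m$ and $\log k=O(\log m)$.* Put $j=\lfloor\log_2(m/(\log m)^2)\rfloor$ and $j'=\lfloor\log_2(k/m)\rfloor$. Use $B=\lceil m/(j+j')\rceil$ blocks of length $j+j'$. The detector tests whether the first $j$ inputs of its block all equal $1$. This has probability $2^{-j}\gg1/B$, so we can again arrange $P_b=(1-\epsilon)/B$.

When a block is selected, store its remaining $j'$ inputs along with the pointer. This takes at most $B2^{j'}+2\le k$ states. The final state determines the selected block completely, so
$$I(W_m;u_t)\ge(1-\epsilon)\frac{\log2}B\sim(1-\epsilon)\frac{\log k}m.$$

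*Case 3: $\log k\gg\log m$.* Choose a uniformly random cyclic interval of $j'=\lfloor\log_2(k/m)\rfloor\le m$ epochs. Store its position and its inputs, using $m2^{j'}\le k$ states. Then $I(W_m;u_t)=(j'/m)\log2\sim(\log k)/m$.

Since $\epsilon$ is arbitrary, (b) follows, and the Main Theorem is proved. $\square$

*Remark.* The same assertions apply to Komlós's covariance criterion. Let $Y\in\mathbb B$ be a function of $W_m$, and let $p=\mathbb P\{Y=1\}$. Then $\mathbb E(Yu_t)=2p\,a_t(Y=1)$. For $(\log m)^3\ll k\ll\sqrt m$, Assertion 1 and Assertion 4 (with $p=1/8$) give
$$\sup\,\min_t\mathbb E(Yu_t)=\Theta\bigl(k^{1/3}m^{-2/3}\bigr).$$
Now present $m$ independent uniform vertices of $\mathbb B^n$, and run an independent copy of this memory on each coordinate. By Hoeffding's inequality, the output vertex has positive inner product with all $m$ of them, except with probability at most $m\exp(-\Omega(nk^{2/3}m^{-4/3}))$. In the stated range of $k$, this tends to zero whenever $m\ll\sqrt k\,(n/\log n)^{3/4}$. For harmonic update, which uses two states per coordinate, the threshold is $\sqrt{n/\log n}$ [5].

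## REFERENCES

[1] M. Ben-Or and N. Linial, *Collective coin flipping*, in Randomness and Computation, S. Micali, ed., JAI Press, 1989, pp. 91–115.

[2] M. Braverman, S. Garg, and D. P. Woodruff, *The coin problem with applications to data streams*, in Proc. 61st IEEE Symposium on Foundations of Computer Science, 2020.

[3] M. Braverman, S. Garg, and O. Zamir, *Tight space complexity of the coin problem*, in Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021; ECCC Report TR21-083.

[4] R. V. Chacon and J. B. Walsh, *One-dimensional potential embedding*, in Séminaire de Probabilités X, Lecture Notes in Math. 511, Springer, 1976, pp. 19–23.

[5] S. C. Fang and S. S. Venkatesh, *A threshold function for harmonic update*, SIAM J. Discrete Math., 10 (1997), pp. 482–498.

[6] U. Hadar and O. Shayevitz, *Distributed estimation of Gaussian correlations*, IEEE Trans. Inform. Theory, 65 (2019), pp. 5323–5338.

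[7] R. Impagliazzo, C. Moore, and A. Russell, *An entropic proof of Chang's inequality*, SIAM J. Discrete Math., 28 (2014), pp. 173–176.

[8] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, *Maximum overhang*, Amer. Math. Monthly, 116 (2009), pp. 763–787.

[9] T. Steinke, S. Vadhan, and A. Wan, *Pseudorandomness and Fourier growth bounds for width 3 branching programs*, arXiv:1405.7028, 2014.

[10] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–439.

[11] S. S. Venkatesh and J. Franklin, *How much information can one bit of memory retain about a Bernoulli sequence?*, IEEE Trans. Inform. Theory, 37 (1991), pp. 1595–1604.
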